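# Tail Index Estimation under Random Censoring and Arbitrary Contamination: Sharp Limits for Minimum Density Power Divergence and a Minimax Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guesmia, Necir and Meraghni proved that their minimum density power divergence (MDPD) estimator of the tail index $\gamma_1$ is consistent and asymptotically normal, provided that the censored sample is uncontaminated and the proportion $p$ of uncensored extremes exceeds $1/2$. We allow every $p\in(0,1)$ and let $m$ records be replaced arbitrarily. The estimator based on $k$ extremes remains consistent if and only if $m=o(k)$. Let $\alpha$ be its tuning parameter and $\beta=p\{1+\alpha(1+\gamma_1)\}$. For $\beta>1/2$ we give a necessary and sufficient condition on $m$ for its Gaussian limit to hold. The critical number of records is $\sqrt k$ if $\beta>1$, but only $k^{1-1/(2\beta)+o(1)}$ if $\beta<1$. We then construct an explicit one-step correction. For every $p$ and any given $m=o(\sqrt k)$, it is asymptotically normal with variance $\gamma_1^2/p$, which is below every MDPD variance. For all $1\le m=o(k)$, its worst-case error bound is locally asymptotically minimax among all estimators, including the constant. When $m\gg\sqrt k$, the optimal relative error is $p^{-1/(1-p)}m/k$.

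## 1. Introduction

Large insurance claims and long lifetimes are often censored, and some of them are recorded wrongly. Tail estimation uses only a small part of the sample, so it matters how many wrong records an estimator can absorb.

Let $X$ and $C$ be independent positive random variables with continuous cumulative distribution functions (cdfs) $F$ and $G$. The clean sample $\mathcal Z$ consists of $n$ independent copies $(Z_j,\delta_j)$ of $Z:=\min(X,C)$ and $\delta:=\mathbb I_{\{X\le C\}}$. We assume that $\overline F:=1-F$ and $\overline G:=1-G$ satisfy, for some $\gamma_1,\gamma_2>0$ and all $x>0$,
$$
\lim_{u\to\infty}\frac{\overline F(ux)}{\overline F(u)}=x^{-1/\gamma_1},\qquad \lim_{u\to\infty}\frac{\overline G(ux)}{\overline G(u)}=x^{-1/\gamma_2}.\tag{1.1}
$$
The cdf $H$ of $Z$ has tail $\overline H=\overline F\,\overline G$. The limiting proportion of uncensored extremes is $p:=\gamma_2/(\gamma_1+\gamma_2)$, and $q:=1-p$. Write $Z_{(1)}\ge\dots\ge Z_{(n)}$ for the ordered observations, with ties broken by index, and $\delta_{(i)}$ for their indicators. Throughout, $k\to\infty$ and $k/n\to0$, and
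$$
Y_i:=\log\frac{Z_{(i)}}{Z_{(k+1)}},\qquad \widehat p:=\frac1k\sum_{i=1}^k\delta_{(i)}.
$$

The adapted Hill estimator $\sum_{i\le k}Y_i/(k\widehat p)$, studied by Einmahl et al. (2008), has asymptotic variance $\gamma_1^2/p$ for all $p$. A single wrong record can make it arbitrarily large. The Kaplan–Meier estimator of Worms and Worms (2014) and the Nelson–Aalen estimator of Meraghni et al. (2025) are known to be asymptotically normal at rate $\sqrt k$ when $p>1/2$.

For clean samples, this restriction can be relaxed by damping the largest observations. The idea appears in Beirlant et al. (2019). Bladt and Rodionov (2023) treat general extreme Kaplan–Meier integrals, and Necir (2026) treats weighted tail processes. Necir et al. (2026) give a weighted and truncated estimator that is asymptotically normal for every $p$. Its variance exceeds $\gamma_1^2/p$, and their theorem uses second-order conditions on both $F$ and $G$.

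On the robust side, Bhattacharya et al. (2018) study a trimmed Hill estimator for uncensored data with outliers among the top order statistics. Under censoring, the divergence of Basu et al. (1998) was applied to the conditional tail index by Dierckx et al. (2021), and to $\gamma_1$ by Guesmia et al. (2025). The latter paper is our starting point. Its Theorems 3.1 and 3.2 establish a consistent root of the MDPD equation and its asymptotic normality, for clean samples with $p>1/2$. Contamination is examined there by simulation only.

We extend both theorems to contaminated samples and to strong censoring, with necessary and sufficient conditions on the number of wrong records. We also find the best accuracy that any estimator can achieve, together with an estimator that achieves it. To our knowledge, neither question has been settled before for censored extremes.

Several of our tools are classical. The replacement model is that of Donoho and Huber (1983). The effect of censoring on influence functions goes back to Reid (1981). For robust estimating equations based on counting processes in parametric survival models, see Hjort (1992) and Deléamont and Ronchetti (2022). Our minimax criterion, and its reduction to a least favourable pair, come from Huber (1968) and Rieder (1980). Here the censoring law is an unknown nuisance, and it has to be perturbed together with $F$.

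Section 2 defines the estimators and the contamination model. Section 3 states the results, Section 4 compares the estimators, and Section 5 concludes. The proofs are in Section 6 and use the auxiliary results of Appendix A.

## 2. Minimum density power divergence and its correction

### 2.1. The MDPD estimator of $\gamma_1$

Put
$$
S_i:=\exp\Big\{-\sum_{j=i+1}^k\frac{\delta_{(j)}}j\Big\}\quad(0\le i\le k),\qquad a_i:=\frac{\delta_{(i)}}iS_i\quad(1\le i\le k).
$$
Since $S_i-S_{i-1}=S_i(1-e^{-\delta_{(i)}/i})$, every sample satisfies
$$
0\le a_i-(S_i-S_{i-1})\le S_i/i^2,\qquad \sum_{i\le l}a_i\le2S_l.\tag{2.1}
$$
Fix $\alpha>0$. The objective function of Guesmia et al. (2025) is
$$
\mathcal L(g):=g^{-\alpha}\Big\{\frac1{1+\alpha+\alpha g}-\Big(1+\frac1\alpha\Big)\sum_{i=1}^ka_ie^{-\alpha(1+1/g)Y_i}\Big\},\qquad g>0.
$$
Let $\widehat\gamma_{1,\alpha}$ be a global minimizer, and set it to $0$ if there is none. A minimizer is a zero of
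$$
\Psi(g):=\sum_{i=1}^ka_i\Big(1-\frac{Y_i}g\Big)e^{-\alpha(1+1/g)Y_i}-\frac{\alpha(1+g)}{(1+\alpha+\alpha g)^2},
$$
so it solves their estimating equation. We shall use the constants
$$
c:=\alpha(1+\gamma_1),\qquad b:=1+c,\qquad\beta:=pb.
$$

### 2.2. Contamination

For $m=m_n\ge0$, let $\mathcal B_m$ be the set of samples $\mathcal Z'\in((0,\infty)\times\{0,1\})^n$ that differ from $\mathcal Z$ in at most $m$ records. A *contamination* is a random element of $\mathcal B_m$, which may depend on the data in any way. This includes changing $m$ lifetimes before censoring, changing $m$ censoring times, and changing $m$ observed pairs.

A prime marks a quantity computed from $\mathcal Z'$, and a dot marks a derivative. We write $\sup'$ and $\inf'$ for extrema over $\mathcal B_m$, using outer probability where needed.

### 2.3. A one-step correction

For bounded functions on $[0,\infty)$, let $\langle v,w\rangle:=\int_0^\infty v(y)w(y)e^{-y/p}dy$, with norm $\|\cdot\|$. Capital letters $V,W$ denote the primitives of $v,w$ that vanish at $0$. Let $\operatorname{osc}(v)$ be the supremum minus the infimum of
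$$
(y,\delta)\mapsto\delta v(y)-V(y),\qquad y\ge0,\ \delta\in\{0,1\}.
$$
Put $\nu:=q/p$ and $T_*:=\nu^{-1}\log(1/p)\le1$. For $0<t<T_*$ define
$$
A:=\frac{e^{-\nu t}-\int_0^te^{-\nu s}ds}{e^{(1-\nu)t}-\int_0^te^{(1-\nu)s}ds},\qquad\kappa:=(1-Ae^t)e^{-t/p},
$$
$$
w(y):=\min\big\{Ae^y,\ (1-\kappa e^{y/p})_+\big\}.\tag{2.2}
$$
By Proposition A.1, each $r\in(0,\infty)$ equals $\kappa/\|w\|$ for exactly one $t$. For that $t$, set $v_r:=w/A$. The limiting weights are $v_0:=1$ and $v_\infty(y):=e^y\,\mathbb I_{\{y\le T_*\}}$.

Choose $r_n\in(0,\infty]$, and let $\widehat v$ be $v_{r_n}$ computed with $\widehat p$ in place of $p$. The corrected estimator is
$$
\widetilde\gamma_1:=\widehat\gamma_{1,\alpha}\,\frac{\sum_{i=1}^k\widehat V(Y_i/\widehat\gamma_{1,\alpha})}{\sum_{i=1}^k\delta_{(i)}\widehat v(Y_i/\widehat\gamma_{1,\alpha})},\tag{2.3}
$$
with value $0$ when this is undefined. The weight $v_0$ would return the adapted Hill estimator.

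## 3. Consistency and asymptotic normality

**Theorem 3.1** (Consistency). *Assume (1.1). For every $p\in(0,1)$ and $\alpha>0$,*
$$
\sup{}'\,|\widehat\gamma'_{1,\alpha}-\gamma_1|\overset{\mathbf P}\to0\quad\text{if and only if}\quad m/k\to0.
$$

Even for $m=0$, this removes the condition $p>1/2$ and identifies the consistent root as the global minimizer.

For limit laws we need a second-order condition, on $F$ only. Let $U_F(t):=F^{\leftarrow}(1-1/t)$, define $U_H$ likewise, and put $h:=U_H(n/k)$. Assume that, for all $x>0$,
$$
\lim_{t\to\infty}\frac{U_F(tx)/U_F(t)-x^{\gamma_1}}{A_1^*(t)}=x^{\gamma_1}\frac{x^{\tau_1}-1}{\tau_1},\qquad\text{and that}\quad\sqrt kA_1(h)\to\lambda\in\mathbb R.\tag{3.1}
$$
Here $\tau_1\le0$, and the last quotient means $\log x$ if $\tau_1=0$. The function $A_1^*\to0$ has eventually constant sign, $|A_1^*|$ is regularly varying with index $\tau_1$, and $A_1:=A_1^*(1/\overline F)$.

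The effect of contamination is measured by the deterministic sequence
$$
\omega_n:=m\sum_{i=m}^k\frac{f_i}{i^2},\qquad f_i:=(1+x_i)e^{-bx_i},\qquad x_i:=\frac1{\gamma_1}\log\frac{U_H(n/i)}{U_H(n/k)},
$$
with $\omega_n:=0$ if $m=0$. For $1\le m=o(k)$ one has $\omega_n=(m/k)^{\min(\beta,1)+o(1)}$ (Lemma A.3). When $d:=2b-1/p>0$, that is, when $\beta>1/2$, put
$$
\mu:=\frac b{1+c^2}\Big\{\frac{1+bc}{b-\tau_1}-\frac{bc}{(b-\tau_1)^2}\Big\},\qquad
\sigma^2:=\frac{b^2}{(1+c^2)^2}\Big\{\frac{(1+bc)^2}d-\frac{2bc(1+bc)}{d^2}+\frac{2b^2c^2}{d^3}\Big\}.
$$

**Theorem 3.2** (Asymptotic normality). *Assume (1.1), (3.1) and $m=o(k)$.*

*(i) Let $\beta>1/2$. The convergence*
$$
\sqrt k(\widehat\gamma'_{1,\alpha}-\gamma_1)\overset{\mathcal D}\to\mathcal N(\lambda\mu,\gamma_1^2\sigma^2)
$$
*holds for every sequence of contaminations if and only if $\sqrt k\,\omega_n\to0$.*

*(ii) For every $\beta$, $\omega_n=O_{\mathbf P}(\sup'|\widehat\gamma'_{1,\alpha}-\gamma_1|)$. If $\beta>1/2$, then also $\sup'|\widehat\gamma'_{1,\alpha}-\gamma_1|=O_{\mathbf P}(k^{-1/2}+\omega_n)$.*

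Since $\beta>p$, the setting of Theorem 3.2 of Guesmia et al. (2025) is the special case $m=0$, $p>1/2$. The boundary $\beta=1/2$ reflects the damping mechanism of Beirlant et al. (2019). Contamination reveals a second boundary at $\beta=1$. If $\overline G(x)\asymp x^{-1/\gamma_2}$, Lemma A.3 makes the condition in (i) explicit:

| Range | Order of $\omega_n$ | The limit in (i) holds for all contaminations if and only if |
|---|---|---|
| $\beta>1$ | $m/k$ | $m=o(\sqrt k)$ |
| $\beta=1$ | $(m/k)\log^2(k/m)$ | $m=o(\sqrt k/\log^2k)$ |
| $1/2<\beta<1$ | $(m/k)^\beta\log(k/m)$ | $m=o\big(k^{1-1/(2\beta)}(\log k)^{-1/\beta}\big)$ |

If $\beta<1/2$, part (ii) shows that the rate $\sqrt k$ fails already for $m=1$.

The corrected estimator has neither boundary. In view of the minimax result, we allow the model to depend on $n$. Consider pairs $(F_n,G_n)$ of continuous cdfs, where $F_n$ has tail index $\gamma_{1,n}\to\gamma_1$. Let $\overline H_n:=\overline F_n\overline G_n$ and $k^+:=k+m+k^{3/4}$, and choose $h_n$ with $n\overline H_n(h_n)=k^+$. For $y\ge0$ put
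$$
\Lambda_n(y):=-\log\frac{\overline F_n(h_ne^{\gamma_{1,n}y})}{\overline F_n(h_n)},\qquad
\pi_n(y):=\frac{\overline H_n(h_ne^{\gamma_{1,n}y})}{\overline H_n(h_n)},\qquad B_n(y):=\sqrt k\{\Lambda_n(y)-y\}.
$$
We call the sequence *regular* if, locally uniformly,
$$
\pi_n(y)\to e^{-y/p},\qquad B_n(y)\to-\frac\lambda{\gamma_1}\int_0^ye^{\tau_1s}ds,\tag{3.2}
$$
and if $e^y\pi_n(y)$ and $e^{-y/2}B_n(y)$ are bounded uniformly in $y$ and large $n$. For $m=o(k)$, a fixed pair satisfying (1.1) and (3.1) is regular, by Potter's bounds and Lemma A.2(i).

Define
$$
\mu_r:=\frac{\langle v_r,e^{\tau_1\cdot}\rangle}{\langle v_r,1\rangle},\qquad\sigma_r:=\frac{\|v_r\|}{\langle v_r,1\rangle},\qquad\Gamma_r:=\frac{\operatorname{osc}(v_r)}{\langle v_r,1\rangle}.
$$
Direct calculation gives $\mu_0=1/(1-p\tau_1)$, $\sigma_0^2=1/p$ and $\Gamma_\infty=e^{T_*}/p=p^{-1/q}$.

**Theorem 3.3** (The corrected estimator). *Let $p\in(0,1)$, $\alpha>0$, $m=o(k)$ and $r_n\to r\in[0,\infty]$. Along any regular sequence there are random variables $\zeta_n$, depending only on the clean sample, such that $\zeta_n\overset{\mathcal D}\to\mathcal N(\lambda\mu_r/\gamma_1,\sigma_r^2)$ and the following hold.*

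*(i) If $r>0$, then*
$$
\sup{}'\,\Big|\frac{\widetilde\gamma_1'}{\gamma_{1,n}}-1-\frac{\zeta_n}{\sqrt k}\Big|\le\Gamma_r\frac mk+o_{\mathbf P}\Big(\frac1{\sqrt k}+\frac mk\Big).
$$

*(ii) If $r=0$ and $m\log(1/r_n)=o(\sqrt k)$, the same supremum is $o_{\mathbf P}(k^{-1/2})$.*

In particular, assume (1.1), (3.1) and $m=o(\sqrt k)$, and take $r_n=\max(m,1)/\sqrt k$. Then, for every $p$ and every sequence of contaminations,
$$
\sqrt k(\widetilde\gamma_1'-\gamma_1)\overset{\mathcal D}\to\mathcal N\Big(\frac\lambda{1-p\tau_1},\frac{\gamma_1^2}p\Big).\tag{3.3}
$$

To compare with an arbitrary estimator $\check\gamma$ based on all $n$ records, we use the worst-case probability of overshooting or undershooting by a relative amount $\Delta$:
$$
\mathcal R_n(\check\gamma,\Delta):=\max\Big\{\mathbf P\big(\sup{}'\check\gamma'>\gamma_{1,n}(1+\Delta)\big),\ \mathbf P\big(\inf{}'\check\gamma'<\gamma_{1,n}(1-\Delta)\big)\Big\}.
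$$
Let $\Phi$ be the standard normal cdf.

**Theorem 3.4** (Minimax optimality). *Fix $p\in(0,1)$, $\gamma_1>0$, $z>0$ and $\epsilon\in(0,1)$. Let $1\le m=o(k)$, suppose that $r_n:=m/(z\sqrt k)\to r\in[0,\infty]$, and put*
$$
\Delta_n:=\begin{cases}z/\sqrt{kp},&r=0,\\ z\sigma_r/\sqrt k+\Gamma_r\,m/k,&0<r<\infty,\\ p^{-1/(1-p)}\,m/k,&r=\infty.\end{cases}
$$

*(i) Along every regular sequence with $\lambda=0$, $\limsup\mathcal R_n(\widetilde\gamma_1,(1+\epsilon)\Delta_n)\le\Phi(-z)$.*

*(ii) There are two regular sequences with $\lambda=0$, in which $F_n$ is exactly Pareto above $h_n$, whose risks $\mathcal R_n^\pm$ satisfy, for every sequence of estimators $\check\gamma$,*
$$
\liminf_{n\to\infty}\ \max_\pm\mathcal R_n^\pm(\check\gamma,(1-\epsilon)\Delta_n)>\Phi(-z).
$$

This is optimality for a given $k$: the model restricts the distributions only above a level exceeded by about $k$ observations.

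## 4. Efficiency–robustness comparison

*Variance.* Section 6.2 shows that $\sigma^2=\int_0^\infty K^2(y)e^{y/p}dy$, where the kernel $K$ integrates to $1$ and changes sign. The Cauchy–Schwarz inequality gives $\sigma^2>1/p$. So the variance in (3.3) is strictly below that of every MDPD estimator in Theorem 3.2. It equals the variance that the adapted Hill estimator has on clean data.

*Unknown $m$.* A fixed choice $r_n=r>0$ requires no knowledge of $m$. It attains the optimal order $k^{-1/2}+m/k$ for all $m=o(k)$. Moreover $\sigma_r^2\to1/p$ as $r\downarrow0$, so the loss of variance can be made as small as desired.

*Numerical values.* One simulation design of Guesmia et al. (2025) has $\gamma_1=0.3$, $p=0.55$ and $\alpha=0.1,0.3,0.5$. These give $\beta\approx0.62,0.76,0.91$. The critical numbers of wrong records are therefore about $k^{0.20}$, $k^{0.35}$ and $k^{0.45}$, against $k^{1/2}$ for $\widetilde\gamma_1$. For the Australian AIDS data they report $\widehat p=0.29$. At $p=0.29$, Theorem 3.2(i) applies to every $\alpha\ge0.73$, whatever $\gamma_1$ is, and Theorem 3.3 applies to every $\alpha>0$. The optimal constant $p^{-1/(1-p)}$ is about $5.7$ there. It equals $4$ at $p=1/2$ and tends to $e$ as $p\to1$.

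## 5. Conclusion

The MDPD estimator is consistent at every censoring level and under any $o(k)$ replacements. Its score is bounded, but for $\beta\le1$ this does not guarantee an error proportional to $m/k$. The reason is that the Nelson–Aalen weights give a few top records a large share of the mass. The correction (2.3) removes this effect and attains the exact local minimax bound. We have not addressed the data-driven choice of $k$ or finite-sample performance, and attaining the exact constant uses the value of $m$.

## 6. Proofs

Put $u:=Z_{(k+1)}$, $y_i:=Y_i/\gamma_1$ and $\psi(y):=(1-y)e^{-cy}$. Then
$$
\Psi(\gamma_1)=\sum_{i=1}^ka_i\psi(y_i)-\frac c{b^2},\qquad\frac c{b^2}=\int_0^\infty\psi(y)e^{-y}dy,\qquad\dot\psi(y)=(cy-b)e^{-cy}.
$$
For a level $x$, let
$$
\Lambda_x(y):=-\log\frac{\overline F(xe^{\gamma_1y})}{\overline F(x)},\qquad\pi_x(y):=\frac{\overline H(xe^{\gamma_1y})}{\overline H(x)}.
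$$
Given $u$, the pairs $(y_i,\delta_{(i)})$, $i\le k$, form an ordered sample of $k$ independent randomly censored observations, with lifetime cumulative hazard $\Lambda_u$ and observed tail $\pi_u$. Let $R(y):=\#\{i\le k:y_i\ge y\}$ and $N(y):=\sum_{i\le k}\delta_{(i)}\mathbb I_{\{y_i\le y\}}$. Then
$$
\xi(y):=\int_0^y\frac{\mathbb I_{\{R>0\}}}R\,(dN-R\,d\Lambda_u)
$$
is, given $u$, a martingale with predictable variation $\int_0^y\mathbb I_{\{R>0\}}R^{-1}d\Lambda_u$. Furthermore,
$$
\widehat S(y):=\exp\Big\{-\int_0^y\frac{dN}R\Big\}=e^{-\Lambda_u(y)-\xi(y)}\quad(y\le y_1),\qquad S_i=\widehat S(y_i-).\tag{6.1}
$$
Finally, put $D_n:=\gamma_1^{-1}\log(Z_{(k+1-m)}/Z_{(k+1+m)})$. By Lemma A.1(ii), $D_n$ bounds $\gamma_1^{-1}|\log(u'/u)|$.

We use Rebolledo's theorem in the following form (Andersen et al., 1993, Theorem II.5.1). Consider integrals of predictable processes against compensated counting processes on a compact interval. Suppose that the integrands tend to $0$ uniformly in probability, and that the predictable variations converge pointwise in probability to a continuous deterministic function. Then the integrals converge weakly to the continuous Gaussian martingale with that variance function.

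### 6.1. Proof of Theorem 3.1 (Consistency)

**Step 1: Sufficiency.** Let $m=o(k)$. By Lemma A.1(iii), $\sum a_i'e^{-sy_i'}\to1/(1+s)$ in probability, uniformly over $\mathcal B_m$. By monotonicity, the convergence is also uniform in $s\ge0$. Hence
$$
\sup{}'\,\sup_{g>0}\,g^\alpha|\mathcal L'(g)-\mathcal L_\infty(g)|\overset{\mathbf P}\to0,
$$
where $\mathcal L_\infty$ is the objective function under the exact Pareto law with index $\gamma_1$.

The function $\mathcal L_\infty(g)$ equals the density power divergence between the Pareto densities with indices $\gamma_1$ and $g$, minus a positive constant. That divergence is nonnegative and vanishes only for equal densities (Basu et al., 1998). So $\mathcal L_\infty$ has a unique minimum, at $\gamma_1$, and this minimum is negative.

Since $g^\alpha\mathcal L_\infty(g)\to1/(1+\alpha)$ as $g\downarrow0$, there is $g_0\in(0,\gamma_1)$ such that every $\mathcal L'$ is positive on $(0,g_0]$ with probability tending to one. On $[g_0,\infty)$ we have $\mathcal L'\to\mathcal L_\infty$ uniformly, and all these functions are continuous and vanish at infinity. Thus global minimizers exist with probability tending to one, and they converge to $\gamma_1$ uniformly over $\mathcal B_m$. Only Lemma A.1(iii) was used, so the conclusion also holds along regular sequences.

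**Step 2: Necessity.** Let $1\le m\le\epsilon_0k$, where $\epsilon_0$ is a small constant. Form $\mathcal Z^0$ and $\mathcal Z^1$ by setting the indicators of ranks $k-m+1,\dots,k$ all to $0$ and all to $1$, respectively. Put
$$
\eta:=\sum_{k-m<j\le k}\frac1j\ge\frac mk,\qquad Q:=S_{k-m}^{-1}\sum_{i\le k-m}a_i\psi(y_i).
$$
By Lemma A.1(iii) for the clean sample, $Q=c/b^2+O(\epsilon_0)+o_{\mathbf P}(1)$, and $c/b^2\le1/4$. So, for small $\epsilon_0$ and with probability tending to one, $Q\le1/2$ and $\psi(y_i)\ge3/4$ for $k-m<i\le k$. By (2.1), these ranks carry weight at least $1-e^{-\eta}$ in $\mathcal Z^1$. Therefore
$$
\Psi^1(\gamma_1)-\Psi^0(\gamma_1)\ge(1-e^{-\eta})\Big(\frac34-Q\Big)\ge\frac m{8k}.\tag{6.2}
$$
If $m/k\not\to0$, we may pass to a subsequence and decrease $m$ so that $m/k$ tends to a small positive limit. The functions $\Psi^j$ are Lipschitz near $\gamma_1$ with a deterministic constant, since their weights sum to at most $2$. Consistency for both samples would give $\Psi^j(\gamma_1)\overset{\mathbf P}\to0$ for $j=0,1$, contradicting (6.2). ∎

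### 6.2. Proof of Theorem 3.2 (Asymptotic normality)

**Step 1: Linearization.** The first two $g$-derivatives of $(1-Y/g)e^{-\alpha(1+1/g)Y}$ are bounded for $Y\ge0$ and $g$ near $\gamma_1$. By Lemma A.1(iii), $\dot\Psi'$ therefore converges to its Pareto counterpart, uniformly over $\mathcal B_m$ and near $\gamma_1$. At $\gamma_1$ this limit is $\gamma_1^{-1}\int_0^\infty(1-y)^2e^{-by}dy=(1+c^2)/(\gamma_1b^3)$. Theorem 3.1 and the mean value theorem give, uniformly over $\mathcal B_m$,
$$
\frac{\widehat\gamma'_{1,\alpha}}{\gamma_1}-1=-\Big\{\frac{b^3}{1+c^2}+o_{\mathbf P}(1)\Big\}\Psi'(\gamma_1).\tag{6.3}
$$

**Step 2: The clean score.** Let $\beta>1/2$. By (2.1) and Lemma A.2(ii), replacing $a_i$ by $S_i-S_{i-1}$ changes $\Psi(\gamma_1)$ by $O_{\mathbf P}(\sum_{i\le k}f_i/i^2)$. This is $o_{\mathbf P}(k^{-1/2})$, by Lemma A.3 with $m=1$.

Now integrate by parts. The terms $\psi(y_1)\widehat S(y_1)$ and $\int_{y_1}^\infty\dot\psi(y)e^{-y}dy$ are $O_{\mathbf P}(f_1)=o_{\mathbf P}(k^{-1/2})$. By (6.1),
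$$
\sqrt k\Psi(\gamma_1)=\int_0^{y_1}\dot\psi(y)e^{-y}\sqrt k\big\{e^{-(\Lambda_u(y)-y)-\xi(y)}-1\big\}dy+o_{\mathbf P}(1).\tag{6.4}
$$
On compact sets, $R(y)/k\to e^{-y/p}$ and $\Lambda_u(y)\to y$ uniformly in probability. Apply Rebolledo's theorem given $u$, together with Lemma A.2(i) and $u/h\overset{\mathbf P}\to1$. We find that $\sqrt k\{\Lambda_u(y)-y+\xi(y)\}$ converges weakly on compact sets to
$$
\Xi(y):=\int_0^ye^{s/(2p)}d\mathbb W(s)-\frac\lambda{\gamma_1}\int_0^ye^{\tau_1s}ds,
$$
where $\mathbb W$ is a Wiener process.

By Lemmas A.1(i) and A.2(ii), the exponent inside the braces in (6.4) is $O_{\mathbf P}(1)$ uniformly on $[0,y_1]$. For any $\epsilon>0$, the integrand is thus bounded in absolute value by
$$
O_{\mathbf P}(1)\,(1+y)e^{-by}\{\sqrt k|\xi(y)|+e^{\epsilon y}\}.
$$
Lemma A.1(i) and Potter's bounds give $\mathbf E(\sqrt k|\xi(y)|\mid u)=O(e^{(1/(2p)+\epsilon)y})$ for large $u$. Since $b>1/(2p)$, the integral over $[L,y_1]$ is negligible as $n\to\infty$ and then $L\to\infty$. By Fubini's theorem,
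$$
\frac{b^3}{1+c^2}\sqrt k\Psi(\gamma_1)\overset{\mathcal D}\to\int_0^\infty K\,d\Xi,\tag{6.5}
$$
where
$$
K(s):=-\frac{b^3}{1+c^2}\int_s^\infty\dot\psi(y)e^{-y}dy=\frac{b(1+bc-bcs)}{1+c^2}e^{-bs}.
$$
Integration gives $\int K=1$, $\int K(s)e^{\tau_1s}ds=\mu$ and $\int K^2(s)e^{s/p}ds=\sigma^2$.

**Step 3: Upper bound for the effect of contamination.** Let $m\ge1$. For $m\le i\le k$, Lemmas A.1(ii) and A.2 give $S_i'\le e^2S_i$ and $y_i'\ge x_i-O_{\mathbf P}(1)$. (If $i+m>k$, use $y_i'\ge0$ and $x_i=O(1)$.) Hence, uniformly in such $i$ and over $\mathcal B_m$,
$$
S_i'\sup_{y\ge y_i'}|\psi(y)|=O_{\mathbf P}(1)f_i.\tag{6.6}
$$

Call a record *matched* if it is unchanged and its clean rank $i$ lies in $(2m,k-m]$. Its new rank $i'$ satisfies $|i'-i|\le m$. Each of $|\log(i'/i)|$, $|\log(S'_{i'}/S_i')|$ and $|\log(S_i'/S_i)|$ is at most $2m/i$. Therefore
$$
a'_{i'}=a_i\{1+O(m/i)\},\qquad|y'_{i'}-y_i|\le D_n.
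$$
Since $\psi$ is Lipschitz on $[0,\infty)$, the matched records together change the score by $O(D_n)+O_{\mathbf P}(\omega_n)$.

Consider the unmatched records in either sample. Those of rank at most $3m$ contribute $O_{\mathbf P}(f_{3m})$ in total, by (2.1) and (6.6). At most $3m$ of them have rank in $(3m,k]$, and by (6.6) these contribute $O_{\mathbf P}(m\max_{m\le i\le k}f_i/i)$. Both amounts are $O_{\mathbf P}(\omega_n)$ by Lemma A.3. With Lemma A.2(iii), we obtain
$$
\sup{}'\,|\Psi'(\gamma_1)-\Psi(\gamma_1)|=O_{\mathbf P}(\omega_n)+o_{\mathbf P}(k^{-1/2}).
$$
Together with (6.3) and (6.5), this proves sufficiency in (i) and the upper bound in (ii).

**Step 4: Lower bound.** Now $\beta$ is arbitrary. Besides $\mathcal Z^0$ and $\mathcal Z^1$, we use three samples in which only the top $m$ records are changed:

- in $\mathcal Z^2$ they are marked as censored;
- in $\mathcal Z^3$ they are replaced by uncensored values between $Z_{(m+1)}$ and $Z_{(m)}$;
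- in $\mathcal Z^4$ they are replaced by censored values between $Z_{(k+1)}$ and $Z_{(k)}$.

Let $\Omega_n$ be the range of the six scores $\Psi,\Psi^0,\dots,\Psi^4$ at $\gamma_1$. We claim that
$$
\omega_n=O_{\mathbf P}(\Omega_n).\tag{6.7}
$$
By (6.2), $m/k=O_{\mathbf P}(\Omega_n)$. As $y_{m+1}\overset{\mathbf P}\to\infty$, the function $\psi$ is negative on $[y_{m+1},y_m]$ with probability tending to one, and then
$$
\Psi^2(\gamma_1)-\Psi^3(\gamma_1)\ge(1-e^{-1})S_m\min_{[y_{m+1},y_m]}|\psi|.
$$
So $f_m=O_{\mathbf P}(\Omega_n)$, by Lemma A.2(ii). For $\beta\ne1$, Lemma A.3 now gives (6.7).

Let $\beta=1$. In $\mathcal Z^4$, the record of clean rank $i\in(m,k]$ has rank $i-m$, and its factor $S_i$ becomes $S_ie^{-\eta_i}$, where
$$
\eta_i:=\sum_{j=i+1}^k\frac{m\,\delta_{(j)}}{j(j-m)},\qquad\eta_i\le\frac{2m}i\ \text{ for }i\ge2m.
$$
Put $E_i:=S_i(1-e^{-\eta_i})\ge0$. Records of clean rank at most $2m$ contribute $O_{\mathbf P}(f_m)$ to both scores. For $i>2m$, the gap between weight and increment is $S_i(x-1+e^{-x})$ with $x=\delta_{(i)}/i$. Passing to $\mathcal Z^4$ changes this gap by $O(S_im/i^3)$. Since $f_i=O(f_m(i/m)^{3/2})$, these changes contribute $O_{\mathbf P}(f_m)$. Summation by parts yields
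$$
\Psi(\gamma_1)-\Psi^4(\gamma_1)=\sum_{i=2m+1}^{k-1}E_i\{\psi(y_i)-\psi(y_{i+1})\}+O_{\mathbf P}(f_m).
$$
The terms with $y_{i+1}<b/c$ have $k/i=O_{\mathbf P}(1)$. They total $O_{\mathbf P}(m/k)$, because $\psi$ has bounded variation. All other terms are nonnegative, because $\psi$ increases on $[b/c,\infty)$.

Restrict attention to an event of probability close to one on which the maximum in Lemma A.2(ii) is bounded by a constant. By (A.1), there is an integer $L$ such that, whenever $L^2j\le k$,
$$
y_{Lj}\ge b/c,\qquad|\psi(y_j)|\le\tfrac12|\psi(y_{Lj})|,\qquad\sum_{Lj<l\le L^2j}\frac{\delta_{(l)}}l=\log\frac{S_{L^2j}}{S_{Lj}}\ge1.
$$
If also $j>2m$, then $\eta_i\ge m/(L^2j)$ for $j\le i<Lj$. This block of indices therefore contributes at least
$$
\frac{mS_j}{2L^2j}\cdot\frac{|\psi(y_{Lj})|}2\ \ge\ c_0\,m\sum_{j\le i<Lj}\frac{f_i}{i^2},
$$
where $c_0>0$ does not depend on $n$ or $j$. Sum over $j=3m,3mL,3mL^2,\dots$. The indices left out satisfy $i<3m$ or $i>k/L^2$, and they contribute $O(f_m+m/k)$ to $\omega_n$. Hence $\omega_n=O_{\mathbf P}(\Omega_n+f_m+m/k)$, which proves (6.7).

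**Step 5: Conclusion.** Relations (6.3) and (6.7) give the lower bound in (ii).

Suppose that the limit in (i) holds for every contamination. Apply it to the two contaminations that select, among the six samples, the largest and the smallest score. By (6.3), these two scores, multiplied by $\sqrt k$, have the same limit law. Their arctangents are ordered and have the same limiting expectation, so the difference of the arctangents tends to $0$ in probability. By tightness, $\sqrt k\,\Omega_n\overset{\mathbf P}\to0$. Then (6.7) gives $\sqrt k\,\omega_n\to0$. ∎

### 6.3. Proof of Theorem 3.3 (The corrected estimator)

**Step 1: A process built from the clean sample.** For the records with $Z_j>h_n$, put $s_j:=\gamma_{1,n}^{-1}\log(Z_j/h_n)$. Let $R_n(y)$ count those with $s_j\ge y$, and let $N_n(y)$ count the uncensored ones with $s_j\le y$. By (3.2), $R_n(y)/k\to e^{-y/p}$ uniformly in probability. Define
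$$
\Pi_n(y):=\frac1{\sqrt k}\Big\{N_n(y)-\int_0^yR_n(s)\,ds\Big\}=M_n(y)+\frac1k\sum_jB_n(s_j\wedge y),
$$
where $M_n:=k^{-1/2}(N_n-\int_0^\cdot R_n\,d\Lambda_n)$ is a martingale. By Rebolledo's theorem and (3.2), $\Pi_n$ converges weakly on compact sets to
$$
\Pi(y):=\int_0^ye^{-s/(2p)}d\mathbb W(s)-\frac\lambda{\gamma_1}\int_0^ye^{(\tau_1-1/p)s}ds.
$$
Doob's inequality gives $\mathbf E\sup_{y\ge L}\{M_n(y)-M_n(L)\}^2\le4(k^+/k)\pi_n(L)=O(e^{-L})$. The increments of the second term beyond $L$ are at most a constant times $k^{-1}\sum_{s_j>L}e^{s_j/2}$, whose mean is $O(e^{-L/2})$. So the weak convergence holds in the uniform norm on $[0,\infty]$.

Suppose that $0\le J\le e$ is unimodal. Its upper level sets are intervals, so every right-continuous $E$ of bounded variation satisfies
$$
\Big|\int J\,dE\Big|\le2e\sup|E|.\tag{6.8}
$$
This applies to $v_r$, by Proposition A.1. Therefore $\zeta_n:=-\int v_r\,d\Pi_n/\langle v_r,1\rangle$ has the limit law stated in the theorem.

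**Step 2: The data-dependent weight.** The binomial variable $R_n(0)$ has mean $k^+$, so it exceeds $k+m$ with probability tending to one. Put $s':=\gamma_{1,n}^{-1}\log(u'/h_n)$ and $\vartheta:=\widehat\gamma'_{1,\alpha}/\gamma_{1,n}$. By Lemma A.1 and Step 1 of Section 6.1, uniformly over $\mathcal B_m$,
$$
0<s'=o_{\mathbf P}(1),\qquad\vartheta=1+o_{\mathbf P}(1),\qquad\widehat p'=p+o_{\mathbf P}(1).
$$
Set $J(y):=\widehat v'((y-s')/\vartheta)\,\mathbb I_{\{y>s'\}}$. By Proposition A.1, $J$ is unimodal, $0\le J\le e$, and $\sup'\int_0^L|J-v_r|\overset{\mathbf P}\to0$ for each $L$.

The process $\Pi$ is continuous on $[0,\infty]$. So, given $\epsilon>0$, there is $L$ with the following property. For large $n$, with probability at least $1-\epsilon$, $\Pi_n$ is within $\epsilon$ of an $L$-Lipschitz function that is constant on $[L,\infty)$. On that event, (6.8) gives
$$
\Big|\int(J-v_r)\,d\Pi_n\Big|\le4e\epsilon+L\int_0^L|J-v_r|.
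$$
Hence, uniformly over $\mathcal B_m$,
$$
\int J\,d\Pi_n=\int v_r\,d\Pi_n+o_{\mathbf P}(1),\qquad\frac1k\int J\,dN_n=\langle v_r,1\rangle+o_{\mathbf P}(1).\tag{6.9}
$$
For the second relation, write $dN_n=\sqrt k\,d\Pi_n+R_n\,dy$ and use $\mathbf E\int_L^\infty R_n/k=O(e^{-L})$.

**Step 3: The replaced records.** By (2.3),
$$
\frac{\widetilde\gamma_1'}{\gamma_{1,n}}-1=-\frac{\sum_{i\le k}(\delta'_{(i)}\widehat v'-\vartheta\widehat V')(Y_i'/\widehat\gamma'_{1,\alpha})}{\sum_{i\le k}\delta'_{(i)}\widehat v'(Y_i'/\widehat\gamma'_{1,\alpha})}.
$$
Keep $u'$, $\widehat v'$ and $\widehat\gamma'_{1,\alpha}$ fixed, and take both sums instead over the clean records above $u'$. They become $\sqrt k\int J\,d\Pi_n$ and $\int J\,dN_n$.

A record below the threshold contributes $0$, and $0$ belongs to the range of $\delta\widehat v'-\vartheta\widehat V'$. Almost surely, at most one clean record equals $u'$. So this substitution changes the numerator by at most
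$$
m\,(1+|\vartheta-1|)\operatorname{osc}(\widehat v')+e,
$$
and the denominator by at most $e(m+1)=o(k)$.

By Proposition A.1, $\operatorname{osc}(\widehat v')$ converges to $\operatorname{osc}(v_r)$ if $r>0$, and it is $O_{\mathbf P}(\log(1/r_n))$ if $r=0$. Both statements hold uniformly over $\mathcal B_m$. The theorem now follows from (6.9). ∎

### 6.4. Proof of Theorem 3.4 (Minimax optimality)

Part (i) follows from Theorem 3.3, since $\zeta_n\overset{\mathcal D}\to\mathcal N(0,\sigma_r^2)$. When $r=0$, note that $m\log(1/r_n)/\sqrt k=zr_n\log(1/r_n)\to0$. We turn to (ii).

**Step 1: Two models.** For $0<r<\infty$, take $w,\kappa,t,T,\varphi,\rho$ from Proposition A.1, with $\kappa/\|w\|=r$. For $r=\infty$, take the endpoint $t=T=T_*$, where $w=0$ and $\kappa=p^{1/q}$. For $r=0$, take $w=1$ and $\rho=0$. By Proposition A.1(ii) and the definition of $\Delta_n$,
$$
\sqrt k\,\Delta_n\|w\|\to z\quad(r<\infty),\qquad k\Delta_n\kappa/m\to1\quad(r>0).\tag{6.10}
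$$
Let $\theta_n:=(1-\epsilon/2)\Delta_n$ and $\theta=\pm\theta_n$. On $[1,h_n]$, every model below has $\overline F(x)=x^{-1/\gamma_1}$ and $\overline G(x)=x^{-1/\gamma_2}$, where $h_n$ is fixed by $n\overline H(h_n)=k^+$. Above $h_n$, we describe the laws given $Z>h_n$, in the variable $y=\gamma_1^{-1}\log(Z/h_n)$.

Let $Q_\theta$ be the law of a record with lifetime hazard $1+\theta w$ and censoring hazard $\nu$. Its observed tail is $R_Q(y)=e^{-y/p-\theta W(y)}$. Let $P_\theta$ be the law with lifetime hazard $1+\theta$ and observed tail
$$
R_P:=R_Q-\theta\rho.
$$
If $r=0$, then $P_\theta=Q_\theta$. If $r>0$, then $W$ is bounded, $\rho(0)=0$ and $|\rho|+|\dot\rho|=O(e^{-y/p})$. The censoring hazard $-\dot R_P/R_P-1-\theta$ of $P_\theta$ is then $\nu+O(\theta)$ uniformly in $y$, and it is constant beyond $T$.

For large $n$, therefore, $P_\theta$ is an independent censoring model with Pareto-type tails. Its lifetime is exactly Pareto above $h_n$, with index $\gamma_{1,n}=\gamma_1/(1+\theta)$. Both sequences $P_{\pm\theta_n}$ are regular, with $B_n=0$ and $\pi_n(y)=R_P(y/(1+\theta))$.

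**Step 2: Contamination turns $P_\theta$ into $Q_\theta$.** Only $r>0$ needs an argument. The densities of uncensored records differ by
$$
(1+\theta)R_P-(1+\theta w)R_Q=\theta(\varphi-\rho)+O(\theta^2)e^{-y/p}=\theta\dot\rho\,\mathbb I_{[0,t]}+O(\theta^2)e^{-y/p}.
$$
The total densities differ by $\theta\dot\rho$. So the densities of censored records differ by $\theta\dot\rho\,\mathbb I_{[T,\infty)}+O(\theta^2)e^{-y/p}$. Since $\int_0^t|\dot\rho|=\int_T^\infty|\dot\rho|=\kappa$, the total variation distance between $P_\theta$ and $Q_\theta$ is $(k^+/n)\theta_n\{\kappa+o(1)\}$.

Couple the $n$ records maximally and independently. The number of disagreements is binomial, and by (6.10) its mean is $(1-\epsilon/2+o(1))m$. As $m\to\infty$, the $Q_\theta$-sample belongs to $\mathcal B_m$ with probability tending to one.

**Step 3: Testing.** If $r=\infty$, then $Q_{\theta_n}=Q_{-\theta_n}$, and the two error probabilities of any test between them sum to $1$.

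Let $r<\infty$. The log-likelihood ratio between the two $Q$-samples is a sum over the records above $h_n$:
$$
\sum\Big\{\delta\log\frac{1+\theta_nw}{1-\theta_nw}-2\theta_nW\Big\}=2\theta_n\sum(\delta w-W)+O_{\mathbf P}(k\theta_n^3).
$$
Under $Q_\theta$ and given $Z>h_n$, the variable $\delta w-W$ has mean $\theta\int w^2R_Q$, variance $\|w\|^2+o(1)$ and bounded third absolute moment. Put $z_0:=(1-\epsilon/2)z$. By Lyapunov's theorem and (6.10), the log-likelihood ratio converges to $\mathcal N(\pm2z_0^2,4z_0^2)$ under $Q_{\pm\theta_n}$. By the Neyman–Pearson lemma, the two error probabilities of any test sum to at least $2\Phi(-z_0)+o(1)$.

Apply this to the test $\{\check\gamma\ge\gamma_1\}$. Under $P_{\theta_n}$, a value $\check\gamma'\ge\gamma_1$ is an overshoot by a relative amount of at least $\theta_n$. Under $P_{-\theta_n}$, a value $\check\gamma'<\gamma_1$ is an undershoot by at least $\theta_n$. Since $\theta_n>(1-\epsilon)\Delta_n$, Step 2 shows that, for every $r$, the lower limit in (ii) is at least $\Phi(-z_0)>\Phi(-z)$. ∎

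## Appendix A: Instrumental results

**Lemma A.1.** *Assume (1.1) and $m=o(k)$.*

*(i) $\sup_y|\xi(y)|=O_{\mathbf P}(1)$ and $\mathbf E(\xi^2(y)\mid u)\le2/\{k\pi_u(y)\}$.*

*(ii) For $\mathcal Z'\in\mathcal B_m$, the rank of an unchanged record moves by at most $m$. Whenever the indices are admissible,*
$$
Z_{(i+m)}\le Z'_{(i)}\le Z_{(i-m)},\qquad|\widehat p'-\widehat p|\le\frac mk,\qquad\Big|\log\frac{S_i'}{S_i}\Big|\le\frac{2m}{i+1}.
$$

*(iii) Uniformly over $\mathcal B_m$, $\widehat p'\overset{\mathbf P}\to p$ and $\sum_{i\le k}a_i'f(y_i')\overset{\mathbf P}\to\int_0^\infty f(y)e^{-y}dy$ for every bounded continuous $f$.*

*The same statements hold along regular sequences.*

*Proof.* (i) The quadratic variation of $\xi$ is at most $\sum i^{-2}$, so Doob's inequality gives the first claim. Given $u$, $R(s)$ is binomial, whence $\mathbf E(\mathbb I_{\{R(s)>0\}}/R(s)\mid u)\le2/\{k\pi_u(s)\}$. Integrate this bound using $d\Lambda_u\le-d\log\pi_u$.

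(ii) The unchanged records keep their relative order, which gives the claims on ranks and order statistics. In each sample, the top $j$ records include the top $(j-m)_+$ unchanged ones. Hence $|\sum_{l\le j}(\delta'_{(l)}-\delta_{(l)})|\le m$ for all $j$. Taking $j=k$ gives the bound on $\widehat p'$, and summation by parts gives the bound on $S_i'$.

(iii) We have $\Lambda_u(y)\to y$, $\pi_u(y)\to e^{-y/p}$ and $D_n\to0$ in probability. Along a regular sequence, this follows from (3.2), because $Z_{(k+1\pm m)}/h_n\overset{\mathbf P}\to1$ and $Z_{(k+1+m)}>h_n$ with probability tending to one.

Thus the conditional lifetime and censoring laws converge to exponential laws with rates $1$ and $\nu$. This gives $\widehat p\to1/(1+\nu)=p$. By (i) and (6.1), $\widehat S(y)\to e^{-y}$. So, for $0<s<1$,
$$
y_{\lceil ks\rceil}\overset{\mathbf P}\to-p\log s,\qquad S_{\lceil ks\rceil}\overset{\mathbf P}\to s^p.
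$$
By (ii), these limits hold for the primed quantities too, uniformly over $\mathcal B_m$. Consequently the measure with masses $S_i'-S'_{i-1}$ at $y_i'$ converges weakly to the standard exponential law, uniformly over $\mathcal B_m$. By (2.1), passing to the masses $a_i'$ adds a total mass of at most $\sum S_i'/i^2\le2S'_{\lceil ks\rceil}+1/(ks)$. Let $n\to\infty$ and then $s\downarrow0$. ∎

**Lemma A.2.** *Assume (1.1), (3.1) and $m=o(k)$.*

*(i) As $x\to\infty$, $\{\Lambda_x(y)-y\}/A_1(x)\to-\gamma_1^{-1}\int_0^ye^{\tau_1s}ds$ locally uniformly. For each $\epsilon>0$, this ratio is $O(e^{\epsilon y})$ uniformly in $y\ge0$ and large $x$.*

*(ii) $\sup_{y\le y_1}|\Lambda_u(y)-y|=o_{\mathbf P}(1)$ and $\max_{i\le k}\{|y_i-x_i|+|\log S_i+x_i|\}=O_{\mathbf P}(1)$.*

*(iii) $D_n=O_{\mathbf P}(m/k)+o_{\mathbf P}(k^{-1/2})$.*

*Proof.* (i) By de Haan and Ferreira (2006, Theorem 2.3.9), condition (3.1) implies, locally uniformly in $s>0$,
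$$
\frac{\overline F(xs)/\overline F(x)-s^{-1/\gamma_1}}{A_1(x)}\to s^{-1/\gamma_1}\frac{s^{\tau_1/\gamma_1}-1}{\gamma_1\tau_1}.
$$
Taking logarithms gives the limit. For the bound, split $[0,y]$ into intervals of length at most one. By Potter's bounds, the $j$th contributes $O(|A_1(xe^{\gamma_1j})|)=O(|A_1(x)|e^{\epsilon j})$.

(ii) The $\overline H(Z_{(i)})$ are uniform order statistics. Their representation by ratios of exponential partial sums, with the strong law, gives $\max_{i\le n}|\log(n\overline H(Z_{(i)})/i)|=O_{\mathbf P}(1)$. Regular variation of $U_H$ then yields $\max_{i\le k}|y_i-x_i|=O_{\mathbf P}(1)$. In particular, by (A.1) below, $y_1\le\log k$ with probability tending to one. The first claim follows from (i) with $\epsilon<1/2$. The claim on $S_i$ follows from (6.1) and Lemma A.1(i).

(iii) Put $x:=Z_{(k+1+m)}$. We have $0\le\Lambda_x(D_n)\le-\log\pi_x(D_n)$. The right side is a spacing of exponential order statistics, with mean $\sum_{j=k+1-m}^{k+m}1/j=O(m/k)$. Since $x/h\to1$ and $D_n\to0$ in probability, (i) gives $\Lambda_x(D_n)=D_n+o_{\mathbf P}(k^{-1/2})$. ∎

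**Lemma A.3.** *Assume (1.1), (3.1) and $1\le m=o(k)$. Then*
$$
m\max_{m\le i\le k}f_i/i=O(\omega_n),\qquad\omega_n=(m/k)^{\min(\beta,1)+o(1)}.
$$
*Moreover $\omega_n\asymp m/k$ if $\beta>1$, and $\omega_n\asymp f_m$ if $\beta<1$. If $\overline G(x)\asymp x^{-1/\gamma_2}$, then $\omega_n$ has the orders tabulated in Section 3.*

*Proof.* The function $U_H$ is regularly varying with index $p\gamma_1$. For each $\epsilon>0$ and large $n$, Potter's bounds give
$$
|x_j-x_i-p\log(i/j)|\le\epsilon\{1+\log(i/j)\},\qquad1\le j\le i\le k.\tag{A.1}
$$
Hence $f_i\asymp f_j$ whenever $i/j$ is bounded above and below. Summing over $j\in[i/2,2i]\cap[m,k]$ proves the first claim. In particular $f_m+m/k=O(\omega_n)$, since $f_k=1$.

By (A.1), for every $\epsilon>0$, $f_i$ lies between constant multiples of $(i/k)^{\beta+\epsilon}$ and $(i/k)^{\beta-\epsilon}$. Also $f_i=O(f_m(i/m)^{\beta+\epsilon})$ for $i\ge m$. Summing these bounds gives the next three claims.

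Finally, suppose that $\overline G(x)\asymp x^{-1/\gamma_2}$. By Lemma A.2(i),
$$
\log(k/i)=\Lambda_h(x_i)+\nu x_i+O(1)=x_i/p+O(1).
$$
Thus $f_i\asymp(i/k)^\beta\{1+\log(k/i)\}$, and summation gives the table. ∎

**Proposition A.1.** *For $0<t\le T_*$, define $A,\kappa,w$ as in Section 2.3. Put $T:=p\log(1/\kappa)$, $\varphi(y):=(1-w(y))e^{-y/p}$ and*
$$
\rho(y):=e^{-y}\int_0^ye^s\varphi(s)\,ds\quad(y\le t),\qquad\rho(y):=\min(\kappa,e^{-y/p})\quad(y>t).
$$

*(i) We have $T\ge t$. The function $\rho$ is continuous, increases from $0$ to $\kappa$ on $[0,t]$, equals $\kappa$ on $[t,T]$, and then decreases to $0$. Almost everywhere, $\varphi-\rho=\dot\rho\,\mathbb I_{[0,t]}$.*

*(ii) The map $t\mapsto r=\kappa/\|w\|$ is a continuous increasing bijection from $(0,T_*)$ onto $(0,\infty)$, and $\sigma_r+r\Gamma_r=1/\|w\|$.*

*(iii) Each $v_r$ is unimodal, with $0\le v_r\le e$. The map $(r,p)\mapsto v_r$ is continuous from $[0,\infty]\times(0,1)$ into $L^1[0,L]$ for every $L$. The function $\operatorname{osc}(v_r)$ is continuous in $(r,p)$ for $r>0$. It is $O(\log(1/r))$ as $r\downarrow0$, locally uniformly in $p$.*

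*Proof.* (i) The numerator of $A$ equals $(e^{-\nu t}-p)/q$, which is positive for $t<T_*$ and zero at $T_*$. The denominator is strictly larger than $e^t$ times the numerator. So $0\le Ae^t<1$ and $T\ge t$.

The two branches in (2.2) meet at $t$, whence $\varphi=\rho$ on $(t,\infty)$. The definition of $A$ is equivalent to $\int_0^te^s\varphi(s)ds=e^t\kappa$, that is, to $\rho(t)=\kappa=\varphi(t)$. On $[0,t]$ we have $\dot\rho=\varphi-\rho$. The function $e^y\dot\rho(y)$ has derivative $e^y\dot\varphi(y)<0$ there and vanishes at $t$. Hence $\dot\rho\ge0$ on $[0,t]$.

(ii) For bounded $v$, part (i) and an integration by parts give
$$
\langle v,1\rangle-\langle v,w\rangle=\int_0^\infty v\varphi=\int_0^t(v-V)\dot\rho-\int_T^\infty(-V)|\dot\rho|\le\kappa\operatorname{osc}(v).
$$
The function $\delta w-W$ attains its maximum $A$ on $\{\delta=1,\,y\le t\}$, and its minimum $-W(T)$ on $\{y\ge T\}$. So equality holds for $v=w$. By the Cauchy–Schwarz inequality, whenever $\langle v,1\rangle>0$,
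$$
\frac{\|v\|+r\operatorname{osc}(v)}{\langle v,1\rangle}\ge\frac1{\|w\|}.
$$
Equality holds for $v=w$, which gives $\sigma_r+r\Gamma_r=1/\|w\|$. It can hold only if $v$ is proportional to $w$ almost everywhere.

If two values of $t$ give the same $r$, both weights minimize the left side, so they are proportional. As $t$ is the unique mode of $w$, the two values coincide. The map is therefore injective, and it is clearly continuous. As $t\downarrow0$, we have $A\to1$, $\kappa\to0$ and $\|w\|^2\to p$. As $t\uparrow T_*$, we have $A\to0$, $\|w\|\to0$, $\kappa\to p^{1/q}$ and $T\to T_*$. This proves (ii).

(iii) For $0<r<\infty$, the function $v_r$ equals $e^y$ on $[0,t]$, decreases to $0$ on $[t,T]$ and vanishes afterwards. Since $t\le T_*\le1$, it is bounded by $e$.

The map in (ii) is monotone in $t$ and continuous in $(t,p)$. Hence $t/T_*$ is continuous in $(r,p)\in[0,\infty]\times(0,1)$. Bounded convergence and the endpoint limits above give the continuity of $v_r$.

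Finally, $\operatorname{osc}(v_r)=1+\int_0^Tv_r\le1+eT$. The cut-off $T$ is finite and continuous for $r>0$, and $T=p\log\{1/(r\|w\|)\}=O(\log(1/r))$ as $r\downarrow0$. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D., & Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Basu, A., Harris, I. R., Hjort, N. L., & Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, 85, 549–559.

Beirlant, J., Worms, J., & Worms, R. (2019). Estimation of the extreme value index in a censorship framework: Asymptotic and finite sample behavior. *Journal of Statistical Planning and Inference*, 202, 31–56.

Bhattacharya, S., Kallitsis, M., & Stoev, S. (2018). Data-adaptive trimming of the Hill estimator and detection of outliers in the extremes of heavy-tailed data. arXiv:1808.07704.

Bladt, M., & Rodionov, I. (2023). Censored extreme value estimation. arXiv:2312.10499.

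Deléamont, P.-Y., & Ronchetti, E. (2022). Robust inference with censored survival data. *Scandinavian Journal of Statistics*, 49, 1496–1533.

Dierckx, G., Goegebeur, Y., & Guillou, A. (2021). Local robust estimation of Pareto-type tails with random right censoring. *Sankhya A*, 83, 70–108.

Donoho, D. L., & Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

Einmahl, J. H. J., Fils-Villetard, A., & Guillou, A. (2008). Statistics of extremes under random censoring. *Bernoulli*, 14, 207–227.

Guesmia, N. E., Necir, A., & Meraghni, D. (2025). Robust tail index estimation under random censoring via minimum density power divergence. arXiv:2507.18737.

de Haan, L., & Ferreira, A. (2006). *Extreme Value Theory: An Introduction*. Springer.

Hjort, N. L. (1992). On inference in parametric survival data models. *International Statistical Review*, 60, 355–387.

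Huber, P. J. (1968). Robust confidence limits. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 10, 269–278.

Meraghni, D., Necir, A., & Soltane, L. (2025). Nelson–Aalen tail product-limit process and extreme value index estimation under random censorship. *Sankhya A*. doi:10.1007/s13171-025-00384-y.

Necir, A. (2026). Trimmed multivariate tail product-limit processes under random right censoring. arXiv:2612.32991.

Necir, A., Guesmia, N. E., & Meraghni, D. (2026). Weighted and truncated tail index estimation under random censoring: A unified full-range framework. arXiv:2605.13650.

Reid, N. (1981). Influence functions for censored data. *Annals of Statistics*, 9, 78–92.

Rieder, H. (1980). Estimates derived from robust tests. *Annals of Statistics*, 8, 106–115.

Worms, J., & Worms, R. (2014). New estimators of the extreme value index under random right censoring, for heavy-tailed distributions. *Extremes*, 17, 337–358.
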